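# Stochastic Appointment Scheduling and Ordering: A poly(log log n)-Approximation for Independent Durations and Fixed Cost Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A clinic must fix the order and the appointment times of $n$ jobs before their durations are known. In the standard stochastic model the durations are independent, and the goal is to minimize the expected cost of idle time and delay. Apart from a trivial factor of $n$, the published performance guarantees for this problem rest on assumptions about the shapes of the distributions. We give a polynomial-time $O((\log\log n)^7)$-approximation algorithm for arbitrary, explicitly given finite distributions. It applies to any fixed cost rates, and more generally whenever the delay rates are within a polynomial factor of each other and the idle rate is at most a constant times the smallest of them. We first reduce the problem to one of arranging weighted points on a line. We then show that every arrangement can be rebuilt from nested patterns of very few types, which lets us round a configuration linear program.

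**Keywords and phrases** Stochastic Optimization, Health Care Scheduling, Approximation Algorithms

## 1 Introduction

An operating room, a scanner or a physician serves one job at a time, and the day's appointments are made before anyone knows how long each job will take. A job that ends early leaves the server idle, which incurs *underage* cost. A job that ends late holds up its successors, which incurs *overage* cost. The planner chooses the order of the jobs and the time assigned to each.

Mittal, Schulz and Stiller [16] studied a robust version of this problem, in which durations range over intervals. They charged each job for the delay it can cause, and thereby turned ordering into a deterministic problem with good approximation algorithms. The model with independent random durations has been much harder to treat. Its schedules can be optimized for a fixed order, but ordering is regarded as one of the main open problems of the area [1, 4].

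One difficulty is that a random duration can threaten delays of many magnitudes at once. A job may need a little slack immediately after it, more slack within the next hundred jobs, and a position near the end of the day. Different jobs can share the same slack if their needs fit together. A good order must exploit this sharing at all magnitudes simultaneously.

Our contributions are the following.

**A Deterministic Formulation.** We carry the charging idea of [16] over to the stochastic model. Jobs become points on a line, distance represents slack, and each job pays for the delay that it would cause if all other jobs ran on time. When no overage rate is below the underage rate, this formulation determines the optimal expected cost up to a power of a double logarithm, whatever the distributions are.

**A Structure Theorem.** Every arrangement of points can be rebuilt, at small loss, from sorted batches and nested patterns. The point is that the number of types of patterns of a given length is far smaller than the number of such patterns that fit on the line. A fractional solution can therefore be rounded up type by type.

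**Ordering Problem.** For fixed cost rates we obtain a polynomial-time $O((\log\log n)^7)$-approximation algorithm for arbitrary independent durations with finite distributions. We do not obtain a constant factor. The constants involved are large, so this is a result on approximability and not a rule for daily use.

### Related Work

Surveys of appointment scheduling are given in [1, 3]. For a fixed order, Denton and Gupta [5] use stochastic linear programming, and Begen and Queyranne [2] use discrete convexity.

The ordering problem goes back to Weiss [20]. The usual heuristic, smallest variance first, need not be optimal [14], and no other index is optimal either [11]. Jafarnia-Jahromi and Jain [11] bound the optimum in terms of single-job newsvendor costs. Such costs determine it only up to a factor polynomial in $n$. The closest work is that of de Kemp, Mandjes and Olver [4], who introduced approximation ratios to this model. They prove a factor of 4 for smallest variance first when every job is assigned its mean duration and the distributions are totally ordered by dilation. With optimized appointment times, their bounds need further distributional assumptions. They ask for a constant factor in greater generality.

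For the interval model, Schulz and Udwani [18] treat heterogeneous underage costs. Harks [9], using connections found by Gmeiner and Schulz [7], shows that the ordering problem of [16] is NP-hard. Mak, Rong and Zhang [15] study ordering against the worst joint distribution with given marginal moments. These results do not transfer to independent durations.

We use several classical tools: truncation in the style of Fuk and Nagaev [6], the covering argument behind the rising sun lemma [17], a fluctuation inequality for averages [10, 12], configuration linear programs [13], and rounding by bipartite matching [19].

## 2 Appointment Scheduling and Ordering

An instance consists of an underage rate $u>0$ and a list of $n$ jobs. Job $j$ has an overage rate $o_j>0$ and a random processing time $P_j\ge0$. The $P_j$ are independent. Each is given by a finite list of rational values and probabilities.

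A solution consists of an order and assigned times $a_j\ge0$. Number the jobs in that order and put $W_0=0$. The overage and the underage of job $j$ are
$$W_j=(W_{j-1}+P_j-a_j)^+,\qquad I_j=(a_j-W_{j-1}-P_j)^+ .$$
The cost is $\sum_j(u\,\mathbb EI_j+o_j\,\mathbb EW_j)$, and OPT denotes its minimum. The variant in which the last job is not charged [4] reduces to this one by trying every job as the last.

Let $N=\sum_jo_j/o_{\min}$ and $\kappa=\max\{1,u/o_{\min}\}$. If all overage rates are equal, then $N=n$.

▶ **Theorem 1.** *There is a deterministic algorithm that runs in time polynomial in the input size and $N$, and returns an order and assigned times of cost $O(\kappa\,(\log\log(N+4))^7)\cdot\mathrm{OPT}$.*

Divide all rates by $o_{\min}$, round each $o_j$ up to a power of two, and replace $u$ by $\min\{u,1\}$. This distorts costs by a factor of at most $2\kappa$. From now on, the instance is *normalized*: $u\le1\le o_j$, each $o_j$ is a power of two, and $N=\sum_jo_j$. We call $o_j$ the *weight* of job $j$.

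We write $\log$ for the binary logarithm. Let $L$ be the smallest power of two that is at least $\max\{L_0,1+\log N\}$, and let $\ell=\log L$. We use two large absolute constants: first $C$ is fixed, and then $L_0$. In the lemmas, implied constants do not depend on $L_0$. Note that $2^{O(L)}$ is polynomial in $N$.

Let $q_j\ge0$ minimize the newsvendor cost $u\,\mathbb E(q-P_j)^++o_j\mathbb E(P_j-q)^+$ over $q\in\mathbb R$. Let $\nu$ be the sum of these minima, and put $Y_j=(P_j-q_j)^+$. We assume $\nu>0$, since otherwise all durations are deterministic.

▶ **Definition 2.** An *arrangement* of length $S$ places the jobs at distinct points $p_j\in[0,S]$. The *profile* $f_i(x)$ of job $i$ is the total weight in $[p_i,p_i+x]$. For a function $f$, let
$$c_i(f)=\int_0^\infty\Pr(Y_i>x)f(x)\,dx .$$
The *value* of the arrangement is $\nu+uS+\sum_ic_i(f_i)$. Let $\Phi$ be the infimum of these values.

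Thus $c_i(f_i)=\sum_{j:\,p_j\ge p_i}o_j\,\mathbb E(Y_i-(p_j-p_i))^+$ is the overage cost caused by job $i$ alone. Letting $S$ tend to zero shows that $\nu\le\Phi\le(N+1)\nu$.

▶ **Theorem 3.** *Every normalized instance satisfies $\Phi/41\le\mathrm{OPT}\le O(\ell^7)\,\Phi$.*

## 3 Stochastic Appointment Scheduling (with Fixed Job Order)

In this section the jobs are numbered in their given order. We convert schedules into arrangements and back.

▶ **Lemma 4.** $\Phi\le41\cdot\mathrm{OPT}$.

**Proof.** Take a schedule of cost $F$. Conditioning the cost of job $j$ on $W_{j-1}$ shows that $\nu\le F$. Write $w_j=\mathbb EW_j$, $\iota_{ij}=\sum_{k=i}^j\mathbb EI_k$ and $\xi_j=P_j-\mathbb EP_j$. Summing the identity $W_k-I_k=W_{k-1}+P_k-a_k$ and subtracting expectations gives
$$W_j\ \ge\ (W_{i-1}-w_{i-1})+\sum_{k=i}^j\xi_k-\iota_{ij}\qquad(i\le j).\tag{1}$$

Fix $j$ and $\eta>0$, and put $w=w_j+\eta$. For $i\le j$ let
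$$\theta_i=2\iota_{ij}+9w,\qquad \alpha_i=\Pr(\xi_i>\theta_i),\qquad e_i=\mathbb E[\xi_i;\ \xi_i>\theta_i].$$
We claim that $\sum_{i\le j}e_i\le3w$. Otherwise, let $i_0$ be the largest index with $\sum_{i=i_0}^je_i>3w$. Then $\sum_{k>i_0}e_k\le3w$, and hence $\sum_{k>i_0}\alpha_k\le1/3$.

For $i\ge i_0$, let $A_i$ be the event that $\xi_i>\theta_i$ and $\xi_k\le\theta_k$ for all $i<k\le j$. For these $k$ we have $\mathbb E[\xi_k\mid\xi_k\le\theta_k]\ge-\frac32e_k$. By (1) and independence,
$$\mathbb E[W_j;A_i]\ge\Big(e_i-\alpha_i\big(\iota_{ij}+\tfrac92w\big)\Big)\prod_{i<k\le j}(1-\alpha_k)\ge\frac{e_i}3 .$$
The events $A_i$ are disjoint, so $w_j>w$. This contradiction proves the claim.

Let $s_j=\mathbb EI_j+w_j+\mathbb EY_j$, so that $u\sum_js_j\le2F$. Place the jobs with $p_{j+1}-p_j=9(s_j+s_{j+1}+\eta)$. For $i<j$ we then have $p_j-p_i\ge\mathbb EY_i+\theta_i$. Moreover, $\xi_i\ge Y_i-\mathbb EY_i$ whenever $Y_i>0$. Hence $\mathbb E(Y_i-(p_j-p_i))^+\le e_i$.

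As $\eta\to0$, the pairs $i<j$ contribute at most $3F$ to the value. The pairs $i=j$ contribute at most $F$, the length at most $36F$, and $\nu$ at most $F$. ◀

In the other direction, several moderate delays may add up and reach a large group of jobs that no single delay reaches. We pay for this with an extra term. Let $K=C\ell$ and
$$\hat c_i(f)=\int_0^\infty\Pr(Y_i>x)\big(f(x)+f(Lx)^{1/K}\big)\,dx .$$
It will suffice to compute these numbers within a factor of two.

▶ **Lemma 5.** *From an arrangement of length $S$ one can compute a schedule of cost at most $\nu+O(\ell)\big(uS+\sum_i\hat c_i(f_i)\big)$.*

**Proof.** Write $\hat c_i=\hat c_i(f_i)$ and $Z=S+\sum_i\hat c_i/u$. Let $z_0=0$ and $z_j=p_j+\sum_{i\le j}(\hat c_i/u+Z/n)$, so that $z_n\le2Z$. Assign
$$a_j=q_j+A(z_j-z_{j-1}),\qquad A=16+8K .$$
The underage cost is at most $\nu+2AuZ$. Furthermore, $W_j\le\max_{i\le j}\big(\sum_{k=i}^jY_k-A(z_j-z_{i-1})\big)^+$.

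Let $x$ range over the $O(L)$ powers of two in $[Z/n,4Z)$, and let $G(j,x)=\{k\le j:z_j-z_{k-1}\le x\}$. Choosing $x$ with $x/2<z_j-z_{i-1}\le x$ for the maximizing $i$, we get
$$W_j\le\sum_{k\le j}Y_k\,\mathbf 1[Y_k>2(p_j-p_k)]+\sum_x\Big(\sum_{k\in G(j,x)}\min\{Y_k,2x\}-\frac{Ax}2\Big)^+.\tag{2}$$
Since $y\,\mathbf 1[y>2d]\le2(y-d)^+$, the first sum contributes at most $2\sum_kc_k(f_k)$ to the cost.

For the second sum we use a Chernoff bound. If $\Sigma$ is a sum of independent variables in $[0,b]$ with $\mathbb E\Sigma\le u\mu$, then for $t\ge1$ and $a\ge0$,
$$\mathbb E(\Sigma-a)^+\le b\,e^{-ta/b}\big(\mathbb Ee^{t\Sigma/b}-1\big)\le ub\exp\big((\mu e^t-ta)/b\big).\tag{3}$$
The last step uses $e^{uy}-1\le ue^y$ for $u\le1$.

Fix $x$ and cut the $z$-axis into intervals of length $x$. Let $T_j$ be the weight of the jobs $j'\ge j$ for which $z_{j'}$ lies in the same interval as $z_j$. For $k\in G(j,x)$ we have $f_k(2x)\ge T_j$, and $\sum_{k\in G(j,x)}\hat c_k\le ux$. Split $\min\{Y_k,2x\}$ into $\min\{Y_k,2x/L\}$ and a remainder.

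- The first parts have total mean at most $ux$. Apply (3) with $b=2x/L$, $t=1$ and $a=8x$.
- The remainders have total mean at most $uxT_j^{-1/K}$, by the extra term in $\hat c_k$. Apply (3) with $b=2x$, $t=1+(\ln T_j)/K$ and $a=4Kx$.

Since $T_j\le2^L$, both bounds are $O(ux/(LT_j^2))$. Each interval has $\sum_jo_j/T_j^2\le2$, and there are $O(Z/x)$ intervals. Summing over $x$, the second sum in (2) contributes $O(uZ)$. ◀

## 4 Stochastic Appointment Scheduling and Ordering

By Lemmas 4 and 5, it remains to compute an arrangement with $uS+\sum_i\hat c_i(f_i)=O(\ell^6)\,\Phi$. We set up a linear program, show how to solve and round it, and finally prove that it has a cheap solution.

By trying $O(L)$ units of time, we may assume that
$$u/292\le\Phi<u/146 .\tag{4}$$
Put $R=L^4$, $\epsilon=L^{-8}$ and $\bar x=\min\{x,1\}$. The parameters $D,r,\rho,\tau,X$ below are always powers of two, and $1\le D\le N$.

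We let the jobs occupy disjoint segments, with their weights spread uniformly. *Density* means weight per unit length. Moving each weight to the right end of its segment gives an arrangement. In it, $f_i(x)$ is at most $o_i$ plus the spread weight within distance $x$ after the segment of $i$.

### The Linear Program

Let $\delta$ be the largest power of two that is at most $\epsilon/(2LN)$. A *scale* is a power of two in $[\delta,1]$. A *cell* of scale $y$ is an interval $[ky,(k+1)y]$ with $k$ an integer.

▶ **Definition 6.** A *type* consists of

- a scale $g$, the *grain*, and a *length* $\lambda\le1$ of the form $kg$ with an integer $1\le k\le2/\epsilon$;
- a *density* $D$ and a scale $d$, the *margin*;
- an *envelope* $m$, which maps the scales $y\ge g$ to powers of two in $[1,N]$ and changes its value at most $C\ell^2$ times.

A *slot* of this type is an interval of length $\lambda$ whose endpoints are multiples of $g$. It carries nominal weight of density $D$.

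There are $Q=2^{O(\ell^3)}$ types. Let $B$ be a power of two in $[Q^3,2Q^3]$. A *word* of depth $j$ is a sequence of $j$ types whose lengths satisfy $\lambda_k\le12B^{-k}$ for all $k<j$. It is *expandable* if this also holds for $k=j$. Since all lengths are at least $\delta$, there are $O(Q/\delta)$ words, which is polynomial in $N$.

Given a set of slots, the *load* at a point $e$ and scale $y$ is defined as follows. For each scale $y'\le y$, take the first cell of scale $y'$ that starts at or after $e$. The load is the largest nominal weight of these cells. It is at most the nominal weight of $[e,e+2y]$.

▶ **Definition 7.** Consider an expandable word whose last type has length $\lambda$ and density $D$. A *pattern* for this word is a set of non-overlapping slots in $[0,\lambda]$ such that each slot

1. has density at most $D/L^3$;
2. ends at least its margin before $\lambda$;
3. has load at most $m(y)y$ at its right end for all scales $y\ge g$, where $g$ and $m$ are its own grain and envelope.

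If $e$ is the right end of a slot, the cells considered for $g\le y'\le y$ cover $[e,e+y]$. The pattern therefore has nominal weight at most
$$M(x)=\sum_{\text{scales }y:\ g\le y\le\max\{g,2x\}}m(y)\,y$$
within distance $x$ after the slot. A *slot for the word* $(s,\sigma)$ is a slot of type $\sigma$ in a pattern for $s$.

Each job $i$ chooses one of the following *options*. Each option promises a bound $\pi$ on the job's profile.

**Solo.** The job chooses $D$ and occupies a segment of density $D/L^3$. The promise is $\pi(x)=o_i+D\bar x$.

**Tail batch.** For each $0\le k<L$ there is one batch of capacity $2^{k+1}$, followed by a blank of length $b_k$. The job chooses $k$ and a density $r\in[1,L2^k]$. The promise is
$$\pi(x)=o_i+\min\{rx,2^k\}+2^k\,\mathbf 1[x\ge b_k].$$

**Ramp.** A ramp of kind $(X,D)$, with $1/B<X\le1$, has a batch of capacity $4\rho X$ for each $\rho\in\{D/R,D/R^2,\dots\}$ with $\rho\ge1$. It ends with a blank of length $X$. The job chooses a kind, a batch $\rho$ and a density $r\in[\rho,L\rho]$. The promise is
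$$\pi(x)=o_i+\min\{rx,\rho X\}+D\bar x\,\mathbf 1[x\ge X].$$

**Slot.** The job chooses a word of depth $j\ge2$ with $D_j(\lambda_j-g_j)\ge o_i$. It occupies a slot for this word, except for the last grain. With $d_{j+1}:=g_j$, the promise is
$$\pi(x)=o_i+\sum_{k=1}^{j-1}D_k\bar x\,\mathbf 1[x\ge d_{k+1}]+\sum_{k=2}^{j}M_k(x)\,\mathbf 1[x\ge d_{k+1}].\tag{5}$$

A job may join a batch only if its weight is at most the capacity.

We enumerate all *guesses* of two things. The first is the vector $(b_k)$, whose entries are positive multiples of $1/L$ with sum at most 3. The second is the multiset of kinds of the *long* ramps, those with $X\ge\ell^3/L$, of which we allow at most $CL/\ell$. There are $2^{O(L)}$ guesses.

For a given guess, the linear program has nonnegative variables $x_{i\alpha}$ for job $i$ and option $\alpha$, $z_\beta$ for each ramp kind $\beta$, and $y_{s\mathcal P}$ for each pattern $\mathcal P$ for a word $s$. The constraints are:

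- $\sum_\alpha x_{i\alpha}=1$ for each job $i$.
- The weight assigned to a tail batch is at most its capacity.
- The weight assigned to a batch of kind $\beta$ is at most $z_\beta$ times its capacity. For long ramps, $z_\beta$ has its guessed value.
- For each word $s'=(s,\sigma)$ of depth at least two,
$$\sum_ix_{is'}+\sum_{\mathcal P}y_{s'\mathcal P}\le\sum_{\mathcal P}n_\sigma(\mathcal P)\,y_{s\mathcal P},$$
where $n_\sigma(\mathcal P)$ counts the slots of type $\sigma$ in $\mathcal P$.

The *length* of a solution is the total length of the blanks of tail batches and ramps, the segments of solo and batch jobs, and the patterns for words of depth one. The objective is to minimize $u\cdot\text{length}+\sum_{i,\alpha}\hat c_i(\pi_{i\alpha})\,x_{i\alpha}$.

▶ **Lemma 8.** *The linear program can be solved in time polynomial in the input size and $N$.*

**Proof.** There are polynomially many constraints. By the ellipsoid method [8], it suffices to find, for a given word and given prices of the types, a pattern of maximum total price. We use dynamic programming over the cells of $[0,1]$.

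Nominal weights of cells are multiples of $\delta$ and at most $N$. Round positive loads up to powers of two, which does not affect condition 3. A state consists of

- a cell $v$ and its exact nominal weight;
- the rounded weights of the leftmost subcells of $v$, one for each scale up to $|v|$;
- the rounded loads at the right end of $v$, one for each scale;
- the slots, if any, that cover the first and the last cell of scale $\delta$ in $v$.

Both vectors are monotone and have $O(L)$ entries from a set of $O(L)$ values. Hence there are $2^{O(L)}$ states. The table stores the best total price of the slots that end in $v$, excluding its left endpoint.

The loads at the midpoint of $v$ are determined by the state of its right half. At a scale $y<|v|$, the load is the weight of the leftmost subcell of scale $y$ of that half. At a scale $y\ge|v|$, it is the maximum of the weight of that half and the load at the right end of $v$. So each entry is a maximum over compatible pairs of states of the two halves. The conditions of Definition 7 are checked at the cell of scale $\delta$ where a slot ends. The loads at the point 1 are zero. ◀

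▶ **Lemma 9.** *A solution of value $\Lambda\le uL/2$ can be rounded in polynomial time to an arrangement with $uS+\sum_i\hat c_i(f_i)=O(\Lambda+u\ell^3)$.*

**Proof.** By Carathéodory's theorem we may assume that each word uses at most $Q+1$ patterns. Round all $y_{s\mathcal P}$ and $z_\beta$ up. For the ramps this adds length at most $2\ell^3$, since there are at most $L$ kinds for each $X$.

Group the variables $x_{i\alpha}$ by word for slot options, and by batch and job weight for batch options. By integrality of bipartite matching, there is an integral assignment of no greater objective value in which each group gets at most its fractional number of jobs, rounded up. Weights are powers of two, so the weight assigned to a batch grows by at most twice its capacity. Distributing jobs greedily among the ramps of one kind, every batch receives at most four times its capacity. Sort each ramp and each tail batch by decreasing density.

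For each word, fill its slots first with its jobs and then with its patterns. All jobs fit, and at depth two or more at most $Q+2$ patterns are left over. Call the leftover patterns and those of depth one *free*. Rounding increases the total length of the free patterns by at most
$$\sum_{j\ge1}Q^j(Q+2)\cdot12B^{-j}\le1 .$$

Give each solo job, ramp and free pattern its parameter $D$ as *key*. Its actual density is at most $D/L^3$ everywhere. Give tail batch $k$ the key $L^22^k$. Concatenate all these objects by decreasing key. The total length is at most $\Lambda/u+2\ell^3+1\le L$.

Everything after an object with key $D$ has density at most $D/L$. So the weight within distance $x$ after it is at most $D\bar x$. After tail batch $k$, the other tail batches weigh $O(2^k)$. The remaining objects there have density at most $2^k/L$, so they weigh at most $2^k$. Hence $f_i=O(\pi)$ for solo and batch jobs.

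For a job in a slot, actual densities never exceed nominal ones. The job ends at least $d_{k+1}$ before the end of the enclosing slot or free pattern of depth $k$. The second sum in (5) therefore covers the weight inside the enclosing free pattern. One term of the first sum covers the weight after it, whatever its depth. Hence $f_i\le\pi$. ◀

### Two Tools

To construct a cheap solution we need envelopes with few changes. Two tools provide them. The first one sorts a row as far as is possible without bringing any item much closer to a denser one.

Consider a row of items of total length $Z$. Each item has a positive length and one of at most $L$ densities. For an item $T$ and a value $h\le\infty$ exceeding its density, let $d(T,h)$ be the distance from the end of $T$ to the next item of density at least $h$. If there is no such item, it is the distance to the end of the row. The *clearance* of $T$ is $|T|+\min_hd(T,h)$.

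▶ **Lemma 10.** *One can permute the row and mark items of total length at most $3\epsilon Z$ so that, for every unmarked item $T$, each $d(T,h)$ is at least a quarter of its old value and the clearance is at least $Z/Q_0$. Here $Q_0=2^{O(\ell^2)}$ depends only on $L$.*

**Proof.** For a suitable $\eta=L^{-O(1)}$, we prove by induction on $t$ the statement with marked length $(2^{-t}+2\epsilon)Z$ and clearance $\eta^tZ$. The lemma is the case $t=8\ell$. For $t=0$, mark everything. Let $t\ge1$.

*Step 1: Extracting half of the row.* Rank the items by density. Among items of equal density, earlier ones rank higher. An item is *$T$-heavy* if its rank is at least that of $T$, and *$T$-light* otherwise. Let $c_T$ be the leftmost point $c$ that maximizes the $T$-heavy length minus the $T$-light length in $[c,Z]$. Add a fictitious top rank with cut point $Z$.

Each $c_T$ is an item boundary. Every interval $[a,c_T]$ is at least half $T$-light, and every interval $[c_T,b]$ is at least half $T$-heavy. Lowering the rank adds a nonincreasing function of $c$ to the objective, so $c_T$ moves weakly to the left. For the lowest rank, $c_T=0$.

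*Extract* each item $T$ that lies to the left of $c_T$, and *keep* the others. Move the extracted items to the front, sorted by decreasing density.

Let $T^+$ be the next rank above $T$. In $[c_T,c_{T^+}]$, exactly the $T^+$-heavy items are extracted. Call $T$ a *pivot* if it lies in this interval. It follows that:

(a) at least half of every interval that ends at a cut point is kept;

(b) the extracted items and the pivots together have length at least $Z/2$.

Pivots of lower rank lie further left. By the tie-breaking rule, there is at most one pivot of each density.

Now fix $T$ and $h$. Call an item heavy if its density is at least $h$, and let $c$ be the corresponding cut point. There are at most $L+1$ such points. All heavy items to the left of $c$ are extracted, and all light items to the right of $c$ are kept. Let $e$ be the old end of $T$ and $b=e+d(T,h)$.

If $e\ge c$, then all items in $[e,b]$ are kept, and $d(T,h)$ does not decrease. If $e<c$, then the kept items in $[0,\max\{b,c\}]$ are all light. Whether or not $T$ is extracted, (a) shows that its new distance is at least
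$$\tfrac12(c-e)+(b-c)^+\ge\tfrac12(b-e).\tag{6}$$

*Step 2: Recursing in short pieces.* Let $\epsilon'=\epsilon/(20L)$. Among the kept items in the new row, declare as *separators* the pivots and the items that contain a multiple of $\epsilon'Z$. The other kept items form stretches of length at most $\epsilon'Z$. In each stretch, also declare as separators the items that are denser than all earlier ones, or denser than all later ones. The maximal runs of remaining kept items are the *pieces*.

There are $L^{O(1)}$ separators and pieces. By (b), the pieces have total length at most $Z/2$. Each piece is flanked on both sides by items at least as dense as anything in it. So permuting a piece changes no distance of an item outside it. For an item inside, each distance is a distance computed within the piece plus a nonnegative constant.

Apply the induction hypothesis to every piece. In addition, mark

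- the pieces and separators shorter than $\eta Z$;
- the extracted items contained in the last $\eta Z$ of their run of equal density;
- the items in pieces with $0<c-e<4\epsilon'Z$ for one of the $L+1$ points $c$.

For small enough $\eta=L^{-O(1)}$, these additional items have total length at most $\epsilon Z$. This gives the required bounds on marked length and clearance.

Consider a distance of an unmarked item in a piece. If it did not decrease in Step 1, it loses a factor of at most 4 by induction. Otherwise, (6) shows that after Step 1 it is at least half its old value and at least $2\epsilon'Z$. Step 2 reduces it by at most $\epsilon'Z$, so again a quarter remains. Items outside pieces lose a factor of at most 2. ◀

The second tool is due to Ivanov and to Kalikow and Weiss.

▶ **Lemma 11** ([10, 12])**.** *There are absolute constants $c$ and $\gamma<1$ with the following property. Let $\Theta$ be a measure-preserving map of a probability space, let $h\ge0$ be integrable, and let $a>0$. The set of points $p$ at which the averages $\frac1k\sum_{i<k}h(\Theta^ip)$, $k\ge1$, pass at least $t$ times between $[0,a)$ and $(2a,\infty)$ has measure at most $c\gamma^t$.*

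### A Cheap Solution

▶ **Theorem 12.** *Under (4), some guess makes the value of the linear program $O(\ell^6)\,u$.*

Take an arrangement of value at most $2\Phi$ and dilate it by the factor 73. By (4), we may assume that its points lie in $(0,1)$. From now on $p_i$ and $f_i$ refer to this dilated arrangement, so $\sum_ic_i(f_i(73\,\cdot))\le2\Phi$. An option *fits* job $i$ if, for all $x$,
$$\pi(x)=O(\ell)\,f_i(73x)\qquad\text{and}\qquad\pi(Lx)\le L^{O(1)}f_i(x)^2.\tag{7}$$
For large $C$, the second condition gives $\pi(Lx)^{1/K}\le2f_i(x)$. It therefore suffices to find a solution of length $O(\ell^6)$ in which all options fit.

A *window* of job $i$ is an interval of positive length that starts at $p_i$ and contains it. It is *$r$-light* if its weight is less than $r$ times its length. We use the following **covering principle**: if every job in a set has an $r$-light window inside a region $U$, then the set has weight at most $r|U|$. To see this, repeatedly take the window of the first uncovered job. These windows are disjoint.

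The *label* $\rho_i\in[1,N]$ is the largest power of two such that $i$ has no $\rho_i$-light window of length at most 1. Hence
$$f_i(p_k-p_i+x)\ge\rho_k\bar x\qquad\text{whenever }p_k\ge p_i.\tag{8}$$
In particular, the solo option with $D=\rho_i$ fits job $i$.

▶ **Definition 13.** The jobs of label at least $\tau$ cut $(0,2)$ into open intervals. Those that contain a job are the *blocks* of *threshold* $\tau$. A block is *final* if it ends at 2. The *home* of job $i$ is the block of threshold $R\rho_i$ that contains it. We write $\|J\|$ for the length of a block $J$. Its *size* $X$ is the power of two with $X\le\|J\|<2X$.

An $r$-light window of length at most 1 remains $r$-light if it is cut just before a later job of label at least $r$. So the covering principle gives, for a block $J$ of threshold $\tau$ and $r\le\tau$,
$$\sum_{i\in J:\ \rho_i<r}o_i\le r\|J\| .\tag{9}$$
In particular, $1\le\tau X\le N$ for every non-final block. The *color* of a non-final block is the triple
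$$\big(\log\tau\bmod\log R,\quad\log X\bmod\log B,\quad\lfloor\log\log(2\tau X)\rfloor\big).$$
There are $O(\ell^5)$ colors, and we treat each separately. Intersecting blocks of the same color and size form a *chain* $J_0\supseteq J_1\supseteq\cdots$ with thresholds $\tau,\tau/R,\dots$. A chain cannot branch, because two disjoint blocks of size $X$ do not fit into a third.

The last component of the color serves the second condition in (7). Suppose that the home of $i$ has size $X$ and lies in a block $V$ of the same color, with size $X'$ and threshold $\tau(V)$. Then
$$\tau(V)\min\{Lx,1\}\le L^{O(1)}f_i(x)^2\qquad\text{for all }x\ge X/L^{18}.\tag{10}$$
For $x\ge4X'$, this follows from (8) applied to the job that ends $V$. For smaller $x$, the left side is at most $4L\tau(V)X'\le8L(R\rho_iX)^2$, while $f_i(x)\ge\rho_iX/L^{18}$.

▶ **Lemma 14.** *For some guess, the jobs whose home is final or has size greater than $1/B$ can be given fitting batch options, using total length $O(\ell^6)$.*

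**Proof.** For each job $i$ we specify $w$ and $r_{\max}$. We give it the largest density $r_i\le r_{\max}$ with $f_i(x)\ge\min\{r_ix,w\}$ for all $x$. In both cases below, $r_i\ge\rho_i$. If $r_i<r_{\max}$, then $i$ has a $2r_i$-light window of weight less than $w$. When these windows lie in a region $U$, the covering principle bounds $\sum o_i/r_i$ by $2|U|$ for each value of $r_i$.

*Final homes.* Let $t_i=f_i(1)$ be the weight of $i$ and all later jobs. Put $i$ into the tail batch $k$ with $2^k\le t_i<2^{k+1}$. This respects the capacities, and (9) gives $\rho_i\ge2^k/(2R)$.

Let $U_k$ be the convex hull of the positions of all jobs $j$ with $2^{k-1}\le t_j<2^{k+1}$. Then $\sum_k|U_k|\le2$. Let $b_k$ be $|U_k|$ rounded up to a positive multiple of $1/L$. Take $w=2^{k-1}$ and $r_{\max}=L2^k$.

The weight from $i$ to the end of $U_k$ exceeds $w$. Hence $f_i(b_k)\ge w$, and the light windows lie in $U_k$. There are $O(\ell)$ possible densities, so the jobs of the batch have total length $O(\ell|U_k|+1/L)$. The first condition in (7) is immediate. The second holds because $Lx\ge b_k$ implies $f_i(x)\ge\rho_i/L^2$.

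*Large homes.* For each chain of size $X>1/B$, open a ramp of kind $(X,\tau(J_0))$. Put the jobs with home $J_k$ into the batch $\rho=\tau(J_k)/R$, which is their label. By (9), they weigh at most $4\rho X$. Take $w=\rho X/2$ and $r_{\max}=L\rho$.

Let $J_{k+2}$ be empty if the chain has no such member. A window of weight less than $w$ cannot reach $J_{k+2}$. Otherwise, extending it to the end of $J_{k+2}$ would give a window of length in $[X,1]$ and weight less than $\rho X/2+2\rho X/R<\rho X$, contrary to the label. The light windows have length less than 1, so they can be cut at the end of $J_k$. Thus we may take $U=J_k\setminus J_{k+2}$.

The jobs of this batch have total length $O(\ell|U|+X/L)$, so the ramp has length $O(\ell X)$. Each color has only one size greater than $1/B$. The ramps of one color therefore have total length $O(\ell)$. Each size has $O(\ell^2)$ colors, so there are $O(L/\ell)$ long ramps.

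Finally, (8) gives $f_i(3x)\ge\tau(J_0)\bar x$ for $x\ge X$. Together with (10), this proves (7). ◀

▶ **Lemma 15.** *The jobs whose home has size at most $1/B$ can be given fitting slot or solo options, using total length $O(\ell^5)$.*

**Proof.** *Step 1: Nodes.* Stretch the line by replacing each point $p_i$ with a segment of density $L\rho_i$. Write $|J|$ for the stretched length of a block. By (9), $\|J\|\le|J|\le3\|J\|$. Below, distances between jobs refer to the stretched line. They are at least the original distances, so (8) remains valid for them.

A *node* is the first block $V=J_0$ of a chain of size $X\le1/B$. The nodes of one color form a forest under inclusion, of depth at most $L$. Roots have depth one. A node of depth $j$ has size at most $B^{-j}$, and each child $T$ of $V$ has $|T|\le\epsilon|V|$.

The *own jobs* of $V$ are those whose home belongs to its chain. A *hole* of $V$ is a block of threshold $\tau(J_k)/R$ inside some $J_k$, other than $J_{k+1}$. The holes and the own jobs are pairwise disjoint, and every child lies in a hole.

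The at most $2L$ endpoints of the blocks $J_k$ divide $V$ into *zones*. Within a zone, all own jobs have the same label $\rho$, and all holes have threshold $\rho$.

*Step 2: The layout of a node.* Regard each own job as an item of density $L\rho_i$, and each child as an item whose density is its threshold. Apply Lemma 10 inside every hole, treating the gaps between children as items of density zero. Call the result the *layout* of $V$. Let $\phi$ be its weight measure, and let $\psi$ be the part due to own jobs. All densities are at most $\tau(V)/L^3$.

Apply Lemma 11 to rotation by $\delta$ on a circle of length $2|V|$, with $h(p)=\psi[p,p+\delta]/\delta$. Outside a set of measure $\epsilon|V|$, every point $p\in V$ is *tame* in the following sense. For each power of two $a\in[1,N]$, the averages $\psi[p,p+y]/y$ at scales $y\le|V|$ pass only $O(\ell)$ times between $[0,a)$ and $(2a,\infty)$.

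Discard an item if it is marked, contains no tame point, or is contained in the last $\epsilon X$ of its zone. The discarded length is $O(L\epsilon)|V|$. Discarded own jobs take the solo option with $D=\rho_i$. So do the own jobs of discarded children and of their descendants.

A solo segment is $L^4$ times as long as the job's stretched segment. Summing over depths and colors, the solo jobs have total length $O(\ell^5L^6\epsilon)\le1$.

*Step 3: Envelopes.* Let $T$ be a remaining item, $e$ its right end in the layout, and $p\in T$ a tame point. Let $H$ be the hole containing $T$, or $H=T$ if $T$ is an own job. Let $\rho$ be the value belonging to its zone. For scales $y>\epsilon|T|/2$ we define a power of two $m(y)$ with
$$2\phi[e,e+2y]/y\le m(y)\le\tau(V).\tag{11}$$

(i) If $y<\epsilon|H|/(4Q_0)$, then $T$ is a child and $|T|<|H|/(2Q_0)$. By the clearance bound, the density on $[e,e+2y]$ is at most $\tau(T)$. Put $m(y)=4\tau(T)$.

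(ii) If $|H|\le y\le\epsilon X/8$, then $[p,p+4y]$ contains $[e,e+2y]$ and stays in the zone of $T$. Children in this zone have density at most $\rho$. Hence (11) holds if $m(y)$ is of order
$$v(y)=\max\{\rho,\ \psi[p,p+4y]/(4y)\}\in[\rho,L\rho]$$
and at least $12v(y)$.

Partition these scales greedily into intervals on which $v$ varies by a factor of at most 4. Each new interval witnesses a passage between $[0,a)$ and $(2a,\infty)$ for one of the $\ell+1$ powers of two $a\in[\rho,L\rho]$. Since $p$ is tame, there are $O(\ell^2)$ intervals. Take $m$ constant on each.

(iii) If $y\ge|V|$, put $m(y)=\tau(V)$.

(iv) Only $O(\ell^2)$ scales remain. For each, let $m(y)\ge1$ be the smallest power of two satisfying (11).

Thus $m$ changes $O(\ell^2)$ times, and it is a valid envelope for large $C$.

*Step 4: Patterns.* Put $\gamma_j=2(1-4\epsilon)^j\in[3/2,2]$. Dilate the layout of each node of depth $j$ by $\gamma_j$, keeping the densities. For an item $T$ of this layout, choose the grain $g$ with $\epsilon\gamma_j|T|/2<g\le\epsilon\gamma_j|T|$, and trim both ends to multiples of $g$. The resulting slot has length at least $(1-2\epsilon)\gamma_j|T|$. Define the grain, length and density of a root in the same way, using $\gamma_0$.

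Each own job has room in its slot. The dilated layout of a node $V$ also has room in its slot, and we place it at the left end, which leaves a blank of at least $\epsilon|V|$. Give every slot the largest possible margin. By (11), we obtain valid patterns. The patterns of depth one have total length $O(1)$ per color. Each remaining own job chooses the word given by its path from the root.

Suppose that an item $T$ of $V$ ends at distance $z$ from the end of the layout. Its margin satisfies $d\ge(z+\epsilon|V|)/2$. By Lemma 10, the item ended within $4z$ of the end of $V$ before the permutation. Consequently,
$$\text{every job in }T\text{ ends within }8d\text{ of the end of }V,\text{ and the grain of }V\text{ is at most }4d.\tag{12}$$

*Step 5: The options fit.* Fix a job $i$ with a word of depth $j$, and fix $x$. Call $k$ *active* if $x\ge d_{k+1}$. Let $T$ be the node or item at an active depth $k$. Then $i$ ends within $8x$ of the end of $T$, and the grain of $T$ is at most $4x$. This is (12) for $k<j$, and it is trivial for $k=j$. So $M_k(x)$ involves only scales $y\le4x$.

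Let $\theta$ be the largest label among $i$ and the jobs that begin within $72x$ after it. By (8), $\theta\bar x\le f_i(73x)$. If $k<j$, the job that ends $T$ shows that $D_k=\tau(T)\le\theta$.

For $k\ge2$, consider the items that meet $[e,e+16x]$ in the layout containing $T$.

- Own jobs among them, other than $i$ itself, begin within $72x$ after $i$, by Lemma 10. So all own jobs among them have density at most $L\theta$ and total weight at most $f_i(72x)$.
- A child in a later hole has density at most $\theta$. Indeed, the job just before that hole has a label at least as large as this density. That job is $i$ or begins within $72x$ after $i$.
- A child in the same hole also has density at most $\theta$. This is clear if its density $\tau'$ is at most $\tau(T)$. Otherwise, before the permutation, a child of threshold at least $\tau'$ or the end of the hole lay within $64x$ after $T$. The job just before that child, or the job that ends the hole, has label at least $\tau'$.

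The values $\tau(T)$, $\rho$ and $\tau(V)$ in cases (i), (ii) and (iii) are likewise at most $\theta$ whenever these cases occur for some $y\le4x$. This is witnessed by $i$ or by the job that ends $T$, $H$ or $V$, respectively. In all cases, therefore,
$$m(y)\,y=O\big(\theta y+\min\{L\theta y,\ f_i(72x)\}\big).$$
The scales $y\le\bar x/L$ contribute $O(\theta\bar x)$ in total, and there are $O(\ell)$ others. Hence $M_k(x)=O(\ell)f_i(73x)$.

We need this bound only for the smallest active depth $k^*$. For active $k>k^*$, (11) gives $M_k(x)=O(D_{k-1}\bar x)$. The densities $D_k$ decrease geometrically. So, if $k^*<j$, all other terms of the two sums in (5) add up to $O(D_{k^*}\bar x)=O(f_i(73x))$. This proves the first condition in (7). The same argument shows that $\pi(x)\le o_i+O(D_1\bar x)$ for all $x$.

Let $X$ be the size of the home of $i$. For $x\ge X/L^{18}$, the second condition in (7) now follows from (10), applied to the root. For smaller $x$ we have $Lx<\epsilon^2X/L$, so only depth $j$ can be active at $Lx$. If it is active, the stretched segment of $i$ is shorter than $2\epsilon X/L$. Since $i$ was not discarded, all intervals that enter $M_j(Lx)$ stay in its zone. Hence $m(y)=O(L\rho_i)$ at these scales, and
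$$\pi(Lx)\le o_i+O(L^2\rho_ix)=O(L^2)f_i(x).$$
This completes the proof. ◀

**Proof of Theorem 12.** Lemmas 14 and 15 give a feasible solution of length $O(\ell^6)$ in which all options fit. Its value is $O(\ell^6)u+O(\ell)\Phi=O(\ell^6)u$. ◀

**Proof of Theorems 1 and 3.** For every unit of time and every guess, solve the linear program by Lemma 8. If its value is at most $uL/2$, round it by Lemma 9. Among the resulting arrangements, choose the one with the smallest $uS+\sum_i\hat c_i(f_i)$ in the original units.

By Theorem 12 and (4), this quantity is $O(\ell^6)\Phi$. Lemma 5 turns the arrangement into a schedule of cost $O(\ell^7)\Phi$. Together with Lemma 4, this proves Theorem 3. Undoing the normalization gives Theorem 1. ◀

Whether a constant factor can be achieved in polynomial time remains open, even for the dilation-ordered instances of [4]. It would also be of interest to remove the factor $\kappa$ and the dependence on the spread of the overage rates.
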